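\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array,booktabs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Full-capacity Pareto spectra of order three\\ by reduction to order two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real number $\lambda$ is a Pareto eigenvalue of $A\in\R^{n\times n}$ if
$Ax-\lambda x$ is nonnegative and orthogonal to $x$ for some nonzero
$x\geq0$. Adly proved that a matrix of order three has at most nine Pareto
eigenvalues, even when each is counted once for every support producing it.
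He also proved that nine distinct values can be distributed among the
supports in exactly three ways, up to a permutation of the indices. We give
a short, self-contained proof of this theorem. Its one delicate case is
reduced to a sign rule for $2\times2$ matrices by restricting $A$ to an
invariant plane, which the intermediate value theorem provides. The bound
and the classification then follow from a single count. Each of the three
distributions is realized by an integer matrix with nine regular integer
Pareto eigenvalues.
\end{abstract}

\section{Introduction}

Inequalities between vectors are meant entry by entry. The \emph{Pareto
spectrum} $\Pi(A)$ of a matrix $A=(a_{ij})\in\R^{n\times n}$ consists of the
numbers $\lambda\in\R$ for which the system
\begin{equation}\label{eq:eicp}
    x\geq0,\qquad Ax-\lambda x\geq0,\qquad \langle x,Ax-\lambda x\rangle=0
\end{equation}
has a solution $x\neq0$. The support of such a solution is said to
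\emph{produce} $\lambda$. The largest possible value of $|\Pi(A)|$ is the
\emph{Pareto capacity} $c_n$, and the matrices attaining it are called
\emph{full-capacity}.

The description of $\Pi(A)$ by supports goes back to
Seeger~\cite{Seeger1999}. Pinto da Costa and Seeger~\cite{PS2010} gave two
matrices of order three with nine Pareto eigenvalues, and the equality
$c_3=9$ is due to Baillon and Seeger~\cite{BS2021}.
Adly~\cite[Theorems~4.2 and~5.1]{Adly3} determined how this maximum can be
reached. In order three there are at most nine pairs $(J,\lambda)$ with $J$
producing $\lambda$; he notes that this bound can also be deduced
from~\cite{BS2021}. At full capacity, the supports of sizes $1$, $2$ and $3$
contribute
$$
    (1,5,3),\qquad (2,4,3)\qquad\text{or}\qquad(2,5,2)
$$
values, and each triple fixes the contribution of every support up to a
permutation of the indices. All three possibilities occur, on open sets of
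matrices \cite[Sections~6 and~7]{Adly3}. The purpose of this paper is to
prove these statements more simply.

The difficulty lies in one configuration. Suppose that $\{1,3\}$ and
$\{2,3\}$ each produce two values and that $a_{33}$ is the smallest diagonal
entry. The immediate sign restrictions leave room for ten values, and one
has to show that the full support cannot produce three. In
\cite[Lemma~3.7]{Adly3}, the matrix is brought to a normal form, an interval
free of values produced by the full support is identified, and the
characteristic polynomial is evaluated at its endpoints. When the interval
shrinks to a point, a separate argument with two subcases is needed. A
second route can be extracted from Adly's later paper on order four, which
itself quotes the classification from~\cite{Adly3}. There, observability
determinants are evaluated in two ways, through a Vandermonde identity and
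as products of slacks, and their signs are compared
\cite[Lemmas~4.7 and~4.9]{Adly4}.

We show that this obstruction is already an obstruction of order two. A
$2\times2$ matrix with nonnegative off-diagonal entries cannot have positive
eigenvectors for two different eigenvalues. In the configuration above, the
plane $x_3=0$ can be tilted to an invariant plane $x_3=sx_1+tx_2$ on which
$A$ acts by such a matrix. Three positive eigenvectors with different
eigenvalues would place two in this plane, which is impossible. The argument
needs no normal form, evaluates no determinant or cubic polynomial, and has
no degenerate case.

The remaining steps also become shorter. Sorting matrices by their oriented
graph of pairs producing two values gives the bound and its equality cases
together. Our examples have integer eigenpairs, so matrix--vector products
replace the root isolation, adjugate certificates and resultants of
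\cite[Section~6]{Adly3}.

We keep from \cite[Section~3]{Adly3} the notion of a rich pair, its sign
rule and the immediate consequences of that rule. These are
Lemmas~\ref{lem:sign} and~\ref{lem:arrows} below. The trace comparison in
Lemma~\ref{lem:trace} is of the kind used in \cite[Lemma~4.13]{Adly4}.
Writing an invariant subspace as the graph of a solution of a Riccati
equation is a classical device \cite{LR1995}. No result of these works is
assumed in our proofs.

Section~\ref{sec:supports} fixes the notation, and
Section~\ref{sec:rich} contains the restrictions on supports, including the
invariant plane. The bound and the classification are proved in
Section~\ref{sec:classification}. Section~\ref{sec:realizations} shows that
they are sharp.

\section{Supports, profiles, and regularity}
\label{sec:supports}

From now on $A\in\R^{3\times3}$. For a nonempty set $J\subseteq\{1,2,3\}$,
write $A_J$ for the principal submatrix on $J$ and $A_{J^{\mathrm c},J}$ for
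the remaining rows of the same columns. In \eqref{eq:eicp}, orthogonality
says that $Ax-\lambda x$ vanishes on the support of $x$. Hence $J$ produces
$\lambda$ exactly when some $u\in\R^{|J|}$ satisfies
\begin{equation}\label{eq:support}
    u>0,\qquad A_Ju=\lambda u,\qquad A_{J^{\mathrm c},J}u\geq0.
\end{equation}
The entries of $A_{J^{\mathrm c},J}u$ are the \emph{slacks}. In particular,
$\{j\}$ produces a value if and only if column $j$ has no negative
off-diagonal entry.

Let $p_J$ be the number of values produced by $J$, and put
$N(A):=\sum_Jp_J$. Then
\begin{equation}\label{eq:trivial}
    p_J\leq|J|,\qquad |\Pi(A)|\leq N(A),
\end{equation}
and $|\Pi(A)|=N(A)$ if and only if every Pareto eigenvalue has just one
producing support. The \emph{detailed profile} of $A$ is
$$
    (p_1,p_2,p_3;\,p_{12},p_{13},p_{23};\,p_{123}).
$$
Summing within the three groups gives the \emph{aggregate profile}.
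Permuting rows and columns simultaneously only relabels the supports.

Following Baillon and Seeger~\cite{BS2020}, we call a Pareto eigenvalue
$\lambda$ \emph{regular} if \eqref{eq:support} holds for some $J$ and $u$
such that all slacks are positive and $\lambda$ is an algebraically simple
eigenvalue of $A_J$. Regularity plays no role before
Section~\ref{sec:realizations}.

\section{Rich pair supports and an invariant plane}
\label{sec:rich}

We begin with the sign rule in order two. It will be applied both to
principal submatrices and to the restriction of $A$ to a plane.

\begin{lemma}\label{lem:sign}
Suppose that $M=(m_{ij})\in\R^{2\times2}$ has two distinct eigenvalues with
positive eigenvectors $(1,z_1)^\top$ and $(1,z_2)^\top$. Then
$$
    q(z):=m_{21}+(m_{22}-m_{11})z-m_{12}z^2
$$
is a quadratic with roots $z_1,z_2$, and the numbers $m_{12}$, $-m_{21}$ and
$m_{22}-m_{11}$ are all positive or all negative.
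\end{lemma}

\begin{proof}
The vector $(1,z)^\top$ is an eigenvector if and only if $q(z)=0$, and its
eigenvalue is then $m_{11}+m_{12}z$. So $m_{12}\neq0$ and $z_1\neq z_2$. The
signs follow from $-m_{21}/m_{12}=z_1z_2>0$ and
$(m_{22}-m_{11})/m_{12}=z_1+z_2>0$.
\end{proof}

A pair $\{i,j\}$ is \emph{rich} if $p_{ij}=2$. By Lemma~\ref{lem:sign}, its
two diagonal entries differ. We draw it as an arrow pointing to the larger
one, so that
\begin{equation}\label{eq:arrow}
    i\to j\quad\Longrightarrow\quad a_{ii}<a_{jj}\ \text{ and }\ a_{ji}<0.
\end{equation}
The negative entries in \eqref{eq:arrow} exclude certain supports.

\begin{lemma}\label{lem:arrows}
Let $\{i,j,k\}=\{1,2,3\}$.
\begin{enumerate}
\item[\rm(a)] If $i\to j$, then $p_i=0$.
\item[\rm(b)] If $i\to k$ and $j\to k$, then $p_{ij}=0$.
\item[\rm(c)] There are at most two arrows.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), column $i$ contains $a_{ji}<0$. In (b), the slack
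$a_{ki}u_i+a_{kj}u_j$ is negative whenever $u>0$. If all three pairs were
rich, two arrows would point to the index of the largest diagonal entry, and
by (b) the third pair would produce nothing.
\end{proof}

Two restrictions on the full support are needed. The first comes from the
trace.

\begin{lemma}\label{lem:trace}
If $p_{123}=3$, then $p_j=0$ for some $j$.
\end{lemma}

\begin{proof}
Let $\lambda$ be the least of the three eigenvalues, with eigenvector $x>0$.
Then $\lambda<\frac13\operatorname{tr}A\leq a_{ii}$ for some $i$. Thus
$\sum_{j\neq i}a_{ij}x_j=(\lambda-a_{ii})x_i<0$, and $a_{ij}<0$ for some
$j\neq i$.
\end{proof}

The second is the reduction to order two.

\begin{lemma}\label{lem:plane}
If $3\to1$ and $3\to2$, then $p_{123}\leq2$.
\end{lemma}

\begin{proof}
For $i=1,2$, let $q_i$ be the quadratic of Lemma~\ref{lem:sign} for
$A_{\{i,3\}}$, and let $\sigma_i(z)$ be the slack of $(1,z)^\top$ on
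$\{i,3\}$:
$$
    q_i(z)=a_{3i}+(a_{33}-a_{ii})z-a_{i3}z^2,\qquad
    \sigma_1(z)=a_{21}+a_{23}z,\qquad
    \sigma_2(z)=a_{12}+a_{13}z.
$$
By \eqref{eq:arrow} we have $a_{13},a_{23}<0$, so $q_i$ has a positive
leading coefficient and $\sigma_i$ has a negative slope. Since $\{i,3\}$ is
rich, the larger root $\alpha_i$ of $q_i$ satisfies $\alpha_i>0$ and
$\sigma_i(\alpha_i)\geq0$. Hence
$$
    I_i:=\{z\geq\alpha_i:\sigma_i(z)\geq0\}
$$
is a nonempty compact subinterval of $(0,\infty)$, possibly a point.

For $r>0$, the quadratic $q_i-r\sigma_i$ is nonpositive at $\alpha_i$. Its
roots are therefore real, and the larger one, $f_i(r)$, is at least
$\alpha_i$. It follows that $r\sigma_i(f_i(r))=q_i(f_i(r))\geq0$, so
$f_i(r)\in I_i$. The quadratic formula shows that $f_i$ is continuous. By
the intermediate value theorem, $f_1\circ f_2\colon I_1\to I_1$ has a fixed
point $s$. With $t:=f_2(s)\in I_2$ we obtain
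$$
    q_1(s)=t\,\sigma_1(s),\qquad q_2(t)=s\,\sigma_2(t).
$$
These two equations are the last row of the identity
$$
    A\begin{pmatrix}1&0\\0&1\\s&t\end{pmatrix}
    =\begin{pmatrix}1&0\\0&1\\s&t\end{pmatrix}M,
    \qquad
    M:=\begin{pmatrix}
        a_{11}+a_{13}s&\sigma_2(t)\\
        \sigma_1(s)&a_{22}+a_{23}t
    \end{pmatrix},
$$
whose first two rows hold by the definition of $M$. Thus the plane
$x_3=sx_1+tx_2$ is invariant, and $A$ acts on it by $M$ in the coordinates
$(x_1,x_2)$.

Suppose that $p_{123}=3$. Then $A$ has three distinct eigenvalues with
positive eigenvectors, and every invariant plane is spanned by two of these
vectors. So $M$ has two distinct eigenvalues with positive eigenvectors.
Its off-diagonal entries are both nonnegative, which contradicts
Lemma~\ref{lem:sign}.
\end{proof}

\section{The order-three bound and the classification of profiles}
\label{sec:classification}

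The arrows now determine an upper bound for each entry of the detailed
profile.

\begin{theorem}\label{thm:main}
Every $A\in\R^{3\times3}$ satisfies $|\Pi(A)|\leq N(A)\leq9$. If $N(A)=9$,
then after a simultaneous permutation of the indices its detailed profile is
\begin{equation}\label{eq:profiles}
    (1,0,0;1,2,2;3),\qquad(1,1,0;1,2,1;3)\qquad\text{or}\qquad(1,1,0;1,2,2;2),
\end{equation}
with aggregate profile $(1,5,3)$, $(2,4,3)$ or $(2,5,2)$, respectively. This
applies in particular when $|\Pi(A)|=9$, and in that case each Pareto
eigenvalue has exactly one producing support.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:arrows}(c), we can relabel the indices so that the set of
arrows is one of the five listed below. Start from the bounds $p_i\leq1$,
$p_{123}\leq3$, $p_{ij}=2$ for rich pairs and $p_{ij}\leq1$ for the others.
Lemmas~\ref{lem:arrows} and~\ref{lem:plane} lower them as follows.
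$$
\begin{array}{lccl}
\toprule
\text{arrows}&\text{entrywise bound on the profile}&\text{sum}&\text{lemmas used}\\
\midrule
2\to3,\ 3\to1&(1,0,0;1,2,2;3)&9&\text{\ref{lem:arrows}(a)}\\
3\to1&(1,1,0;1,2,1;3)&9&\text{\ref{lem:arrows}(a)}\\
3\to1,\ 3\to2&(1,1,0;1,2,2;2)&9&\text{\ref{lem:arrows}(a), \ref{lem:plane}}\\
1\to3,\ 2\to3&(0,0,1;0,2,2;3)&8&\text{\ref{lem:arrows}(a), \ref{lem:arrows}(b)}\\
\text{none}&(1,1,1;1,1,1;3)&9&\\
\bottomrule
\end{array}
$$
Hence $N(A)\leq9$. If $N(A)=9$, the profile equals its bound in a row with
sum $9$. Lemma~\ref{lem:trace} rules out equality in the last row, which
leaves \eqref{eq:profiles}. Finally, $|\Pi(A)|=9$ forces $|\Pi(A)|=N(A)=9$
by \eqref{eq:trivial}, so no value is produced twice.
\end{proof}

\section{Regular realizations and local constancy}
\label{sec:realizations}

To see that Theorem~\ref{thm:main} is sharp, consider
$$
B_{153}:=\begin{pmatrix}61&7&-30\\20&-7&30\\18&-1&4\end{pmatrix},\quad
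B_{243}:=\begin{pmatrix}29&10&-6\\33&10&-6\\45&4&-4\end{pmatrix},\quad
B_{252}:=\begin{pmatrix}6&18&-1\\16&8&-1\\8&15&0\end{pmatrix}.
$$

\begin{proposition}\label{prop:examples}
Each of these matrices has nine distinct Pareto eigenvalues, all of them
regular. Their detailed profiles are those of \eqref{eq:profiles}, in the
same order. In particular, $c_3=9$.
\end{proposition}

\begin{proof}
The table lists nine vectors $x\geq0$ for each matrix $B$, together with
$Bx$.
\begin{center}
\footnotesize
\setlength{\arraycolsep}{3.5pt}
\renewcommand{\arraystretch}{1.15}
$\begin{array}{ccr|ccr|ccr}
\hline
x&B_{153}x&\lambda&x&B_{243}x&\lambda&x&B_{252}x&\lambda\\
\hline
(1,0,0)&(61,20,18)&61&(1,0,0)&(29,33,45)&29&(1,0,0)&(6,16,8)&6\\
(7,2,0)&(441,126,124)&63&(0,1,0)&(10,10,4)&10&(0,1,0)&(18,8,15)&8\\
(2,0,3)&(32,130,48)&16&(10,11,0)&(400,440,494)&40&(1,1,0)&(24,24,23)&24\\
(5,0,2)&(245,160,98)&49&(1,0,3)&(11,15,33)&11&(1,0,4)&(2,12,8)&2\\
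(0,6,1)&(12,-12,-2)&-2&(2,0,5)&(28,36,70)&14&(1,0,2)&(4,14,8)&4\\
(0,5,1)&(5,-5,-1)&-1&(0,3,1)&(24,24,8)&8&(0,1,5)&(13,3,15)&3\\
(3,240,62)&(3,240,62)&1&(1,5,13)&(1,5,13)&1&(0,1,3)&(15,5,15)&5\\
(1,26,8)&(3,78,24)&3&(2,6,19)&(4,12,38)&2&(1,1,23)&(1,1,23)&1\\
(20,10,7)&(1080,540,378)&54&(8,9,11)&(256,288,352)&32&(1,1,1)&(23,23,23)&23\\
\hline
\end{array}$
\end{center}
In every case $Bx$ equals $\lambda x$ on the support of $x$ and is positive
off it. The nine values listed for each matrix are distinct, and
Theorem~\ref{thm:main} allows no further production. The profiles are read
off from the supports of the vectors.

It remains to check simplicity. A support $J$ that occurs $|J|$ times
carries $|J|$ distinct eigenvalues, which are therefore simple. For the five
other supports that occur, the trace gives the one eigenvalue not listed. It
is $-9$ on $\{1,2\}$ for $B_{153}$; $-1$ on $\{1,2\}$ and $-2$ on $\{2,3\}$
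for $B_{243}$; and $-10$ on both $\{1,2\}$ and $\{1,2,3\}$ for $B_{252}$.
The values listed on these supports are positive, so they too are simple.
\end{proof}

The passage from examples to open sets is the perturbation argument of
\cite[Proposition~3]{BS2020} and \cite[Section~7]{Adly3}, which we repeat
for completeness.

\begin{proposition}\label{prop:open}
If $A\in\R^{3\times3}$ has nine distinct regular Pareto eigenvalues, then so
does every matrix close enough to $A$, with the same detailed profile.
Consequently each profile in \eqref{eq:profiles}, and each of its
relabellings, occurs on a nonempty open set of full-capacity matrices.
\end{proposition}

\begin{proof}
Under a small real perturbation, a simple real eigenvalue of $A_J$ stays
real and simple, and it moves continuously together with a suitably
normalized eigenvector. The strict inequalities $u>0$ and
$A_{J^{\mathrm c},J}u>0$ persist, and the nine values stay distinct. Nearby
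matrices thus have nine regular values on the same supports, and by
Theorem~\ref{thm:main} they have no other production. Apply this to the
matrices of Proposition~\ref{prop:examples} and to their simultaneous
permutations.
\end{proof}

\section{Conclusion}

The three full-capacity profiles of order three correspond to three
configurations of rich pairs: a directed path for $(1,5,3)$, a single arrow
for $(2,4,3)$, and two arrows with a common tail for $(2,5,2)$. The sign
rule of order two governs both the orientation of these pairs and, through
an invariant plane, the loss of one value on the full support in the last
case. We have not revisited the supplementary results of~\cite{Adly3} on a
parametric family, on generic separation of principal spectra, and on a path
joining two profiles. The classification does not depend on them.

\end{document}
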